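\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{lemma*}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\half}{\tfrac12}

\title{\textbf{Excess Risk of In-Context Retrieval:\\ A Short Proof by Counting Labels in One Ball}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context retrieval (ICR) labels a query using the most similar examples in a corpus, whose distribution need not be that of the query. \citet{zhu2026retrieval} bound the excess risk of ICR, and of ordinary in-context learning, in a nearest-neighbor model. We give a short, self-contained proof of their main theorem. It rests on one observation: a wrong majority vote forces one of two label counts, in a ball fixed in advance, to deviate from its mean. The proof uses no prior nearest-neighbor result, no conditioning on order statistics, and no change of measure. It also strengthens the theorem: the density-ratio assumption is not needed, and the bound holds for every context size.
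\end{abstract}

\section{Introduction}

In in-context learning (ICL), a frozen model labels a query after seeing $n$ examples sampled from the query's own distribution $Q$. In \emph{in-context retrieval} (ICR), it sees instead the $n$ examples nearest to the query in a corpus of size $m$, sampled from a source distribution $P$. \citet{zhu2026retrieval} model both predictors by majority votes. With smoothness exponent $\alpha$ and margin exponent $\beta$, their Theorem~1 gives excess risk $O(n^{-\alpha(\beta+1)/(2\alpha+1)})$ for ICL. For ICR with a large corpus it gives $\varepsilon+O(n^{-(\beta+1)/2})$, where $\varepsilon$ accounts for posterior drift.

Their proof moves the risk and the margin condition from $Q$ to $P$, sums a pointwise estimate over dyadic shells, and takes $n$ large enough to absorb a remainder. The pointwise estimate, which carries the probabilistic work, is quoted from \citet{chaudhuri2014rates}.

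We prove the whole theorem, including a pointwise estimate, from first principles. The argument has two parts. The first is to \emph{count labels in one ball}. Take the ball of source mass $k/m$ around the query. Either it contains all $k$ nearest neighbors, or every sample point in it is one of them. So if the neighbors vote wrongly, the ball holds at least $k/2$ wrong labels or at most $k/2$ correct ones. Both counts are sums of independent indicators, and one application of Markov's inequality covers both events. The second part is to \emph{integrate under the target}. The pointwise estimate holds everywhere on the source support, so it can be integrated against $Q$ as it stands. This gives the ICR bound, and the ICL bound is its special case $P=Q$.

\section{Related work}

\paragraph{In-context retrieval.}
The model and the theorem studied here are due to \citet{zhu2026retrieval}, who also survey the literature on retrieval. Their description of posterior drift uses the relative signal strength of \citet{zhu2024label}. We know of no other proof of their theorem.

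\paragraph{Rates for nearest neighbors.}
The closest analysis is that of \citet{chaudhuri2014rates}. We take from it the plan of integrating a pointwise bound, and the idea of handling distance ties by randomizing between an open and a closed ball. \citet{gadat2016} obtain rates under Lipschitz and minimal-mass assumptions. \citet{doring2018} and \citet{gyorfi2021} split the risk into approximation and estimation errors. Their main rates assume a pointwise Lipschitz-type condition and continuous distance distributions, neither of which is available here.

\paragraph{Fixed balls and class counts.}
That the $k$ nearest neighbors and the sample points in a ball of mass $k/m$ form nested sets is a classical tool for proving consistency; see \citet{devroye1994} and \citet[Chapter~11]{devroye1996}. It is also classical that, for odd $k$, the vote goes to the class that first collects $(k+1)/2$ points in a growing ball \citep{fukunaga1990}. Our pointwise bound combines these two observations with Chernoff's method.

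\paragraph{Domain adaptation.}
Working directly with the target margin condition is customary in nearest-neighbor transfer learning \citep{cai2021,kpotufe2021}. Replacing dyadic shells by an integral of the margin distribution is also standard; see, for example, \citet{gyorfi2026}.

\section{The statistical framework}

This section recalls the model of \citet{zhu2026retrieval}.

\subsection{ICL and ICR as nearest-neighbor votes}

Let $(\mc X,\rho)$ be a separable metric space, such as a subset of $\mathbb R^d$. Let $P$ and $Q$ be Borel distributions on $\mc X\times\{0,1\}$. For $D\in\{P,Q\}$, write $D_X$ for the feature marginal and $\Omega_D$ for its support, which has full measure by separability. Write $\eta_D(x)=D(Y=1\mid X=x)$ and $f_D^*=\mathbf 1\{\eta_D\ge\half\}$. The target risk of a classifier is $R_Q(f)=Q(f(X)\ne Y)$, and $R_Q^*=R_Q(f_Q^*)$. Conditioning on $X$ gives
\begin{equation}\label{eq:excess}
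R_Q(f)-R_Q^*=\int 2\,|\eta_Q-\half|\,\mathbf 1\{f\ne f_Q^*\}\,dQ_X .
\end{equation}

Given a sample $(X_i,Y_i)_{i=1}^m$ and a query $x$, rank the indices by $\rho(x,X_i)$, with ties going to the smaller index. For $1\le k\le m$, set $\hat f_{m,k}(x)=1$ if at least $k/2$ of the first $k$ indices in this ranking carry label $1$, and $\hat f_{m,k}(x)=0$ otherwise. The two learners are as follows.
\begin{itemize}
\item \textbf{ICL learner:} $\hat f_{n,k}$ on an i.i.d.\ sample from $Q$, where $1\le k\le n$ and $k\asymp n^{2\alpha/(2\alpha+1)}$. Here $\alpha$ is the smoothness exponent of $\eta_Q$, defined below. We name the fixed implied constants: $0<c_1\le k\,n^{-2\alpha/(2\alpha+1)}\le c_2$. For $k=\lceil n^{2\alpha/(2\alpha+1)}\rceil$, one can take $c_1=1$ and $c_2=2$.
\item \textbf{ICR learner:} $\hat f_{m,n}$ on an i.i.d.\ sample from $P$.
\end{itemize}
The expectations of \eqref{eq:excess} for these learners are denoted $\mc E_Q^{\rm ICL}$ and $\mc E_Q^{\rm ICR}$.

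\subsection{Distributional assumptions}

Let $B(x,r)$ and $B^o(x,r)$ be the closed and open balls, and let $\eta_D(S)=D(Y=1\mid X\in S)$.
\begin{itemize}
\item For $\alpha,L>0$, the posterior $\eta_D$ is \emph{$(\alpha,L)$-smooth} \citep{chaudhuri2014rates} if
\[
|\eta_D(B(x,r))-\eta_D(x)|\le L\,D_X(B^o(x,r))^\alpha\qquad(x\in\Omega_D,\ r>0).
\]
\item For $\beta\ge0$ and $C_\beta>0$, the \emph{$\beta$-margin condition} \citep{audibert2007} on $\eta_Q$ is
\[
Q_X(|\eta_Q-\half|<t)\le C_\beta t^\beta\qquad(t>0).
\]
\end{itemize}

\begin{definition}[High relative signal strength]\label{def:rss}
For $\kappa>0$, the set $A_\kappa$ consists of the points $x\in\Omega_P\cap\Omega_Q$ at which either $\eta_Q(x)=\half$ or
\[
\frac{\eta_P(x)-\half}{\eta_Q(x)-\half}\ge\kappa .
\]
\end{definition}

For $\varepsilon\in[0,1]$ and $\lambda\ge1$, the class $\Pi(\varepsilon,\kappa,\lambda)$ of \citet{zhu2026retrieval} is defined by two requirements. The first is $Q_X(A_\kappa)\ge1-\varepsilon$. The second is that $Q_X\ll P_X$, with $\lambda^{-1}\le dQ_X/dP_X\le\lambda$ holding $P_X$-almost everywhere on $\Omega_Q$. We use only the first.

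\section{Performance guarantee}

We bound the probability of a wrong vote at one query, and then average over queries.

\subsection{The vote at a fixed query}

\begin{lemma}[Pointwise error]\label{lem:vote}
Let $\eta_P$ be $(\alpha_P,L_P)$-smooth, let $1\le k\le m$, and let $x\in\Omega_P$. If
$\delta:=|\eta_P(x)-\half|-L_P(k/m)^{\alpha_P}>0$, then for an i.i.d.\ sample from $P$,
\[
\Prob\bigl(\hat f_{m,k}(x)\ne f_P^*(x)\bigr)\le2e^{-k\delta^2/2}.
\]
\end{lemma}

Appendix~\ref{app:vote} proves the lemma, allowing atoms, distance ties and tied votes.

\subsection{Finite sample bounds for ICL and ICR}

\begin{theorem}[Excess risk bounds]\label{thm:main}
Let $\eta_Q$ satisfy the $\beta$-margin condition with constant $C_\beta$.
\begin{enumerate}
\item[(i)] If $\eta_Q$ is $(\alpha,L)$-smooth, then for every $n\ge1$,
\[
\mc E_Q^{\rm ICL}\le C_o\,n^{-\frac{\alpha(\beta+1)}{2\alpha+1}} .
\]
\item[(ii)] If $Q_X(A_\kappa)\ge1-\varepsilon$ and $\eta_P$ is $(\alpha_P,L_P)$-smooth, then for all $m\ge n\ge1$,
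\begin{equation}\label{eq:icr}
\mc E_Q^{\rm ICR}\le\varepsilon+\frac{3C_\beta}{\kappa^{\beta+1}}
\max\left\{2L_P\Bigl(\frac nm\Bigr)^{\alpha_P},\ \sqrt{\frac{8(\beta+2)}n}\right\}^{\beta+1}.
\end{equation}
If also $m\ge m_\star(n)/2$, then
\begin{equation}\label{eq:large}
\mc E_Q^{\rm ICR}\le\varepsilon+\frac{C_o'}{\kappa^{\beta+1}}\,n^{-\frac{\beta+1}2}.
\end{equation}
\end{enumerate}
The constants are $C_o'=3C_\beta(8(\beta+2))^{(\beta+1)/2}$,
\[
C_o=3C_\beta\max\left\{2Lc_2^\alpha,\ \sqrt{\frac{8(\beta+2)}{c_1}}\right\}^{\beta+1},
\qquad
m_\star(n)=2n\left(2L_P\sqrt{\frac n{8(\beta+2)}}\right)^{1/\alpha_P}.
\]
\end{theorem}

Appendix~\ref{app:main} derives both parts from Lemma~\ref{lem:vote}.

\paragraph{Comparison of statements.}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{zhu2026retrieval}. Part~(i) is their part~(i), with an explicit constant. Their part~(ii) assumes in addition that $(P,Q)\in\Pi(\varepsilon,\kappa,\lambda)$, $m\ge2n$ and $n\ge n_0(\beta,C_\beta,\kappa,\lambda)$, and concludes that
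\[
\mc E_Q^{\rm ICR}\le\varepsilon+\frac{3C_\beta\lambda^2}{\kappa^{\beta+1}}
\max\left\{2L_P\Bigl(\frac{2n}m\Bigr)^{\alpha_P},\ \sqrt{\frac{8(\beta+2)}n}\right\}^{\beta+1}.
\]
For $m\ge m_\star(n)$ it also gives \eqref{eq:large} with $C_o'\lambda^2$ in place of $C_o'$. Since $\lambda\ge1$, both conclusions follow from Theorem~\ref{thm:main}, with $n_0=1$. Although $\lambda$ has disappeared, the source marginal still matters: it enters the smoothness condition on $\eta_P$, and target mass outside $\Omega_P$ counts towards $\varepsilon$.

\paragraph{Comparison of proofs.}
The pointwise estimate of \citet{chaudhuri2014rates} works in the random ball that reaches the $(k+1)$st neighbor. One bounds the radius of that ball, identifies the conditional law of the sample given that neighbor, and applies Hoeffding's inequality under this law. The radius bound can fail, which leaves a remainder $e^{-k/8}$ and is the reason for $n_0$. Our ball has a deterministic radius, so none of this is needed. The table shows what becomes of each step.

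\begin{center}
\begin{tabular}{ll}
\toprule
Earlier proof, including the results it quotes & This proof\\
\midrule
Interpolation between open and closed balls & Kept, at a single fixed radius\\
Tail bound for the $(k+1)$st neighbor distance & Not needed\\
Law of the sample given the $(k+1)$st neighbor & Not needed\\
Conditional Hoeffding inequality & Markov's inequality for two label counts\\
Transfer of the risk from $Q$ to $P$ & Not needed\\
Transfer of the margin condition from $Q$ to $P$ & Not needed\\
Dyadic shells and a ratio test & The integral $\int_0^1v^{-1/3}\,dv$\\
Absorption of the exponential remainder & Not needed\\
A separately quoted risk bound for ICL & The case $P=Q$ of \eqref{eq:icr}\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions \& Limitations}

The ICL and ICR guarantees both follow from one counting lemma and one integral. The argument also shows that the density-ratio bound and the minimum context size can be dropped.

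Like the original theorem, the result concerns binary majority votes, and says nothing about how closely a pretrained model follows such a vote. We kept the constants $3$ and $8(\beta+2)$ to match the original statement and have not optimized them. The lower bound of order $\varepsilon$ in \citet{zhu2026retrieval} is a separate proposition, which we neither use nor reprove.

\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Pointwise error of the nearest-neighbor vote}\label{app:vote}

\begin{lemma*}[Lemma~\ref{lem:vote}, restated]
Let $\eta_P$ be $(\alpha_P,L_P)$-smooth, let $1\le k\le m$, and let $x\in\Omega_P$. If
$\delta:=|\eta_P(x)-\half|-L_P(k/m)^{\alpha_P}>0$, then for an i.i.d.\ sample from $P$,
$\Prob(\hat f_{m,k}(x)\ne f_P^*(x))\le2e^{-k\delta^2/2}$.
\end{lemma*}

\begin{proof}
Put $y=f_P^*(x)$, and note that $\delta\le\half$.

\medskip\noindent\textbf{Step 1: A ball of mass $k/m$.}
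Let $r=\inf\{a\ge0:P_X(B(x,a))\ge k/m\}$. Write $B=B(x,r)$ and $B^o=B^o(x,r)$, both equal to $\mc X$ if $r=\infty$. By continuity of measure, $P_X(B^o)\le k/m\le P_X(B)$. So for some $\theta\in[0,1]$,
\[
\theta P_X(B)+(1-\theta)P_X(B^o)=k/m .
\]
The inequality
\begin{equation}\label{eq:ball}
P(X\in S,\ Y=y)\ge(\half+\delta)\,P_X(S)
\end{equation}
holds for $S=B(x,a)$ whenever $a\le r$ is finite. For $a>0$ this follows from smoothness, since $P_X(B^o(x,a))\le k/m$. For $a=0$ it holds because $S=\{x\}$. It is preserved under increasing unions and is trivial for the empty set, so it holds for both $B$ and $B^o$.

Independently of the sample, take independent Bernoulli variables $\xi_1,\dots,\xi_m$ whose means have the form $1,\dots,1,q,0,\dots,0$ and sum to $\theta m$. Then $\xi_1\ge\dots\ge\xi_m$. Define
\[
I=\{i:X_i\in B^o\}\cup\{i:X_i\in B,\ \xi_i=1\},\qquad
N_+=|\{i\in I:Y_i=y\}|,\qquad N_-=|\{i\in I:Y_i\ne y\}| .
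\]
(The $\xi_i$ matter only if the sphere $B\setminus B^o$ has positive mass.) Each of $N_+$ and $N_-$ is a sum of $m$ independent indicators. We have $\E|I|=k$ and
\[
\E N_+=\theta m\,P(X\in B,Y=y)+(1-\theta)m\,P(X\in B^o,Y=y).
\]
Hence \eqref{eq:ball} gives
\begin{equation}\label{eq:means}
\E N_+\ge k(\half+\delta),\qquad \E N_-\le k(\half-\delta).
\end{equation}

\medskip\noindent\textbf{Step 2: Nesting.}
Let $K$ be the set of indices of the $k$ nearest neighbors. Since the $\xi_i$ are nonincreasing, $I$ is an initial segment of the ranking by distance and then index. So is $K$, and therefore $K\subseteq I$ or $I\subseteq K$. If $\hat f_{m,k}(x)\ne y$, then at least $k/2$ labels in $K$ differ from $y$, and at most $k/2$ equal $y$. Thus
\begin{equation}\label{eq:nest}
\hat f_{m,k}(x)\ne y\quad\Longrightarrow\quad N_-\ge k/2\ \text{ or }\ N_+\le k/2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Markov's inequality.}
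The two events on the right of \eqref{eq:nest} are $\{(1+u)^{N-k/2}\ge1\}$ for $(N,u)=(N_-,\delta)$ and $(N,u)=(N_+,-\delta)$. In both cases $u\,\E N\le k(u/2-u^2)$ by \eqref{eq:means}. If $p_i$ are the means of the indicators that make up $N$, then $\E(1+u)^N=\prod_i(1+up_i)\le e^{u\E N}$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\half$, each event has probability at most
\[
\E(1+u)^{N-k/2}\le\exp\Bigl(k\bigl(\tfrac u2-u^2\bigr)-\tfrac k2\bigl(u-u^2\bigr)\Bigr)=e^{-k\delta^2/2}.\qedhere
\]
\end{proof}

\section{Proofs of the excess risk bounds}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(ii) (ICR)}

\begin{proof}
Let $M$ be the maximum in \eqref{eq:icr}, so that $L_P(n/m)^{\alpha_P}\le M/2$ and $nM^2\ge8(\beta+2)$. Put
\[
t=M/\kappa,\qquad s(x)=|\eta_Q(x)-\half|/t,\qquad \pi(x)=\Prob\bigl(\hat f_{m,n}(x)\ne f_Q^*(x)\bigr).
\]
The integrand in \eqref{eq:excess} is at most $1$, and $Q_X(A_\kappa^c)\le\varepsilon$. By Fubini's theorem,
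\begin{equation}\label{eq:split}
\mc E_Q^{\rm ICR}\le\varepsilon+2t\int_{A_\kappa}s\,\pi\,dQ_X .
\end{equation}

\medskip\noindent\textbf{Step 1: Bound the integrand.}
Let $x\in A_\kappa$ have $s=s(x)\ge1$. By Definition~\ref{def:rss}, $x\in\Omega_P$, $f_P^*(x)=f_Q^*(x)$, and $|\eta_P(x)-\half|\ge Ms$. So Lemma~\ref{lem:vote} applies with $k=n$ and $\delta\ge Ms-M/2\ge Ms/2$. Using $e^{s^2}\ge s^2+s^4/2\ge\sqrt2\,s^3$, we get
\[
\pi(x)\le2e^{-(\beta+2)s^2}\le2\bigl(\sqrt2\,s^3\bigr)^{-(\beta+2)}\le s^{-3\beta-6}.
\]
Where $s<1$ we use $\pi\le1$. Hence $s\pi\le\min\{1,s^{-3\beta-5}\}$ throughout $A_\kappa$, the minimum being $1$ at $s=0$.

\medskip\noindent\textbf{Step 2: Integrate.}
Write the expectation as the integral of its tail, and apply the margin condition. Since $\beta/(3\beta+5)\le\frac13$,
\[
\int\min\{1,s^{-3\beta-5}\}\,dQ_X
=\int_0^1Q_X\Bigl(|\eta_Q-\half|<t\,v^{-1/(3\beta+5)}\Bigr)\,dv
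\le C_\beta t^\beta\int_0^1v^{-1/3}\,dv=\tfrac32C_\beta t^\beta .
\]
With \eqref{eq:split}, this gives $\mc E_Q^{\rm ICR}\le\varepsilon+3C_\beta t^{\beta+1}$, which is \eqref{eq:icr}. The condition $m\ge m_\star(n)/2$ is equivalent to $M=\sqrt{8(\beta+2)/n}$, and then \eqref{eq:icr} becomes \eqref{eq:large}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) (ICL)}

\begin{proof}
When $P=Q$ we have $A_1=\Omega_Q$, so part~(ii) applies with $\kappa=1$, $\varepsilon=0$ and $(\alpha_P,L_P)=(\alpha,L)$. Use it with $(n,k)$ in place of $(m,n)$. The bounds $c_1\le k\,n^{-2\alpha/(2\alpha+1)}\le c_2$ then give
\[
\mc E_Q^{\rm ICL}\le3C_\beta\max\left\{2L\Bigl(\frac kn\Bigr)^{\alpha},\ \sqrt{\frac{8(\beta+2)}k}\right\}^{\beta+1}
\le C_o\,n^{-\frac{\alpha(\beta+1)}{2\alpha+1}}.\qedhere
\]
\end{proof}

\end{document}
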